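# Exploration in Parameter Space Without the Parameter Dimension: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box policy search is usually expected to pay for the number $d$ of policy parameters, while exploration in action space pays for the action dimension $p$ and the horizon $H$. We show that black-box search need not pay for $d$. Under the regularity assumptions used to analyze action space exploration, a random search that sees only episode returns reaches squared gradient norm $\epsilon$ in $\tilde{\mathcal O}(\min\{d,\;pH^2+H\Lambda\}^2/\epsilon^3)$ episodes. Here $\Lambda$ measures how far parameter noise moves the mean action, and it is zero for linear policies. No black-box method improves on this by more than logarithmic factors. For linear policies with smooth value functions, we also determine up to constants the complexity of both black-box and unrestricted learners. When the value functions are as smooth as the objective, random search is minimax optimal among all algorithms, including those that observe states, use the policy Jacobian and perturb actions.

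## 1 Introduction

There are two standard ways to improve a policy without a model. Policy gradient methods perturb actions and use the Jacobian of the policy to convert the outcome into a parameter update (Williams, 1992; Silver et al., 2014). Black-box methods perturb the parameters and look only at the return. They discard almost everything that happens in an episode, yet they perform well on control benchmarks, even with large policies (Salimans et al., 2017; Mania et al., 2018).

Vemula, Sun and Bagnell (2019) compared the two approaches through zeroth-order optimization. To reach $\|\nabla J(\theta)\|^2\le\epsilon$, their parameter space method uses $\mathcal O(d^2/\epsilon^3)$ episodes and their action space method uses $\mathcal O(p^2H^4/\epsilon^4)$. They concluded that the first kind of exploration is governed by the parameter dimension and the second by the action dimension and the horizon. Both results are upper bounds, which leaves a question: *what does a learner actually lose by treating the policy as a black box?*

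We begin with their one-step problem, online linear regression with partial information. A learner that never sees a feature vector attains regret $\mathcal O(T^{3/4})$ in every dimension. This is the guarantee they obtained by exploring in action space.

Our main result concerns multi-step control under their regularity assumptions. With the regularity constants fixed, the minimax number of episodes for black-box search is
$$\tilde\Theta\!\left(\frac{\min\{d,\;pH^2+H\Lambda\}^2}{\epsilon^3}\right).$$
The *drift* $\Lambda$ is zero for linear policies. For these, black-box search needs $\tilde{\mathcal O}(p^2H^4/\epsilon^3)$ episodes however large $d$ is. The logarithms do not involve $d$. The algorithm is isotropic random search, and it knows nothing about the policy beyond a few constants.

We then compare black-box learners with arbitrary ones. Suppose the policy is linear, $J$ is $1$-smooth, and each value function is $B$-smooth in the parameters. The two minimax complexities are
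$$\Theta\!\left(\frac{\min\{d,BpH\}^2}{\epsilon^3}\right)\qquad\text{and}\qquad\Theta\!\left(\frac{\min\{d,BpH\}\,\min\{d,pH\}}{\epsilon^3}\right).$$
States, Jacobians and action noise together therefore save at most a factor of order $B$. Our lower bounds require $\min\{d,pH\}$ to be at least polylogarithmic, and require the output policy to be not much worse than the initial one.

Several earlier works suggest that the raw dimension overstates the cost of random search. Salimans et al. (2017) observed that duplicating features does not make it harder. Züge et al. (2023) showed that weight perturbation can match or beat node perturbation on temporally extended tasks, with an exact analysis for linear networks. Malladi et al. (2023) and Yue et al. (2023) replaced $d$ by the effective rank or trace of the Hessian; see also Peng et al. (2026). These optimization results assume a small trace, and they use evaluations that are essentially exact or share their noise. We derive a small effective trace from the Bellman equation, for nonlinear stochastic dynamics, and we use independent rollouts.

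On the side of lower bounds, Shamir (2013) showed that noisy convex problems cost a factor $d^2$, and Tu and Recht (2019) bounded the performance of particular model-free methods for the linear quadratic regulator. For stationary points, Carmon et al. (2020) proved tight first-order bounds using chains of hidden directions, and hard first-order instances are now known in fixed dimension (arXiv:2612.39689). Xia and Yuan (2026) proved a bound of $\Omega(d/\epsilon^2)$, in our units, for stochastic zeroth-order optimization. Paczolay et al. (2026) treat oracles that return policy scores. These results do not determine how black-box policy search depends jointly on $d$, $p$ and $H$.

## 2 Problem Setup

### 2.1 Multi-step Control: Reinforcement Learning

An episode of a Markov decision process (MDP) has steps $t=0,\dots,H-1$. The state space is arbitrary, and the state may include the time. The action space is $\mathbb R^p$. Costs may be random. They are nonnegative, and their sum from any state onward is at most $1$. We call the total cost of an episode its *return*.

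A policy $\pi(\theta,\cdot)$ maps states to actions, with $\theta\in\mathbb R^d$ unconstrained. Write $c(s,a)$ for the mean cost, set $V^H_\theta=0$, and define
$$Q^t_\theta(s,a)=c(s,a)+\mathbb E_{s'\sim\mathbb P_{sa}}V^{t+1}_\theta(s'),\qquad V^t_\theta(s)=Q^t_\theta(s,\pi(\theta,s)),\qquad J(\theta)=\mathbb E_{s\sim\mu}V^0_\theta(s).$$
All functions are assumed measurable. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Starting from $\theta_1=0$, the learner must output $\hat\theta$ with
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon\qquad\text{and}\qquad\mathbb E J(\hat\theta)\le J(\theta_1)+\tfrac1{10}.\tag{1}$$
The second condition excludes a useless answer: a distant plateau of high cost on which the gradient vanishes.

A *black-box learner* adaptively chooses parameters and observes only the return of one independent episode for each choice. An *unrestricted learner* chooses actions by any rule and observes all states and costs. Both may know the policy class and the constants in the assumptions. We write $N_{\rm bb}$ and $N_{\rm all}$ for the number of episodes that the best learner of each kind needs to guarantee (1), in the worst case over admissible policy classes and MDPs.

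Throughout, $\xi$ is a standard Gaussian vector and
$$P_\tau f(\theta)=\mathbb E f(\theta+\sqrt\tau\,\xi).$$
The symbols $C$, $C_i$ and $c_0,c_1,c_2$ denote positive absolute constants. The value of $C$ may change between occurrences.

### 2.2 One-Step Control: Online Linear Regression with Partial Information

Nature fixes in advance features $s_i\in\mathbb R^d$ and targets $a_i$, with $\|s_i\|\le1$ and $|a_i|\le1$. In round $i$ the learner plays $\theta_i\in\mathbb R^d$ and observes only $f_i(\theta_i)=(\theta_i^\top s_i-a_i)^2$. We measure
$$\mathrm{Regret}=\mathbb E\sum_{i=1}^T f_i(\theta_i)-\min_{\|\theta^\star\|\le1}\sum_{i=1}^T f_i(\theta^\star).$$
The loss is charged at the parameters actually played, so it includes the cost of exploration.

## 3 Online Linear Regression with Partial Information

### 3.1 Exploration in Parameter Space

A Gaussian perturbation with standard deviation $\delta$ in each coordinate has length about $\delta\sqrt d$, but it moves a prediction by only about $\delta$. An analysis based on its length therefore introduces a factor of $d$ that the loss never sees. Algorithm 1 avoids this by combining bandit gradient descent (Flaxman et al., 2005) with a random projection (Arriaga and Vempala, 1999).

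**Algorithm 1: Random Search in a Random Subspace**

1. Draw $G\in\mathbb R^{k\times d}$ with independent $N(0,1/k)$ entries. Set $z_1=0\in\mathbb R^k$.
2. For $i=1,\dots,T$:
   - Draw $\xi_i\sim N(0,I_k)$ and play $\theta_i=G^\top(z_i+\delta\xi_i)$.
   - Let $z_{i+1}$ be the projection of $z_i-\alpha f_i(\theta_i)\xi_i/\delta$ onto the ball of radius $2$.

### 3.2 Analysis

**Theorem 1.** *With $k=\lceil T^{1/4}\rceil$, $\delta=k^{-1/2}$ and $\alpha=\delta/\sqrt{kT}$, Algorithm 1 has $\mathrm{Regret}\le CT^{3/4}$ for every $d$.*

The parameter space bound of Vemula et al. (2019) is larger by $\sqrt d$. Their method keeps its parameters in a bounded set. Algorithm 1 allows long parameter vectors whose predictions remain moderate.

The proof is elementary because the features do not react to the perturbation. In control they do: the state can record earlier actions and steer later features toward the noise. The next section deals with this feedback.

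## 4 Reinforcement Learning

### 4.1 Exploration in Parameter Space

**Algorithm 2: Black-Box Policy Search**

1. For $i=1,\dots,T$:
   - Draw $\xi_i\sim N(0,I_d)$. Run $\pi(\theta_i+\delta\xi_i,\cdot)$ for one episode and observe the return $Y_i\in[0,1]$.
   - With probability $Y_i$ set $\theta_{i+1}=\theta_i-\beta\xi_i$. Otherwise set $\theta_{i+1}=\theta_i+\beta\xi_i$.
2. Output a uniformly chosen element of $\theta_1,\dots,\theta_T$.

Given $\xi_i$ and $Y_i$, the mean update is $-2\beta(Y_i-\frac12)\xi_i$. This is the usual evolution strategy with a constant baseline, with the return rounded to one bit.

**Assumptions and Analysis.** We use the regularity conditions under which Vemula et al. (2019) analyzed exploration in action space.

**Assumption A.** *The objective $J$ is $L$-smooth. For every $s$, the map $\pi(\cdot,s)$ is $K$-Lipschitz. For all $t,s,\theta$, the function $Q^t_\theta(s,\cdot)$ is $W$-Lipschitz and $U$-smooth on $\mathbb R^p$.*

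The *drift* of the policy class is the smallest $\Lambda\in[0,\infty]$ such that
$$\|\mathbb E\,\pi(\theta+\sqrt\tau\xi,s)-\pi(\theta,s)\|\le\Lambda\tau\qquad\text{for all }\theta,\ s,\ \tau>0.$$
For twice continuously differentiable policies, it is at most half the largest norm of the Laplacian $\Delta_\theta\pi$. A *linear* policy has the form $\pi(\theta,s)=\Psi(s)\theta$ for an arbitrary feature matrix $\Psi(s)$, and its drift is zero.

**Theorem 2.** *Suppose Assumption A holds and $0<\epsilon\le L$. Let $R=L+pUK^2H^2+HW\Lambda$, let $m=\lceil C_0\log(2R/\epsilon)\rceil$ for a sufficiently large $C_0$, and put*
$$r=\min\big\{Ld,\;\;L+16(m+2)^2pUK^2H^2+2HW\Lambda\big\},$$
*with $r=Ld$ if $\Lambda=\infty$. With $c_0=1/2000$, set*
$$\delta^2=\frac{c_0\epsilon}{Lr},\qquad\beta=L\delta^3,\qquad T=\Big\lceil\frac{2}{\epsilon\beta\delta}\Big\rceil=\mathcal O\!\Big(\frac{Lr^2}{\epsilon^3}\Big).\tag{2}$$
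*Then Algorithm 2 satisfies (1).*

The main step of the proof shows that parameter noise of variance $\tau$ per coordinate changes the expected objective by at most $r\tau$. We argue by backward induction. At each time, the noise acts through the current action and through all later actions, and the difficulty is the interaction between these two effects. The induction hypothesis holds for every current action. Smoothness in the action therefore transfers it from $Q$ to $\nabla_aQ$, and this bounds the interaction.

The next theorem shows that every term in $r$ is needed.

**Theorem 3.** *Let $L=K=W=U=1$ and allow drift at most $\Lambda$. Let $\epsilon\le c_1$ and $n_0=\lceil 4C_1\log^2(H/\epsilon)\rceil$. If $\min\{d,pH\}\ge n_0$, then*
$$N_{\rm bb}=\Omega\!\left(\frac1{\epsilon^3}\min\Big\{d,\;\frac{pH^2}{\lceil n_0/p\rceil}+H\Lambda\Big\}^2\right).$$

Theorems 2 and 3 match up to logarithmic factors. The rate $d^2/\epsilon^3$ is thus optimal for small policies, and for policies whose mean action is very sensitive to parameter noise. Once $d$ exceeds roughly $pH^2+H\Lambda$, additional parameters cost nothing.

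### 4.2 Exploration in Action Space

We now ask how much an unrestricted learner can gain. For a linear policy, one episode depends on at most $pH$ directions of the perturbation, and the Jacobians identify them. The remaining directions add only variance, so they can be removed. This is Rao–Blackwellization, in the spirit of local reparameterization (Kingma et al., 2015).

**Algorithm 3: Policy Search with the Jacobian**

1. For $i=1,\dots,T$:
   - Draw $\xi_i\sim N(0,I_d)$. Run $\pi(\theta_i+\delta\xi_i,\cdot)$ and observe $s_0,\dots,s_{H-1}$ and the return $Y_i$.
   - Let $\Pi_i$ be the orthogonal projection onto the span of the rows of $\Psi(s_0),\dots,\Psi(s_{H-1})$.
   - Set $\theta_{i+1}=\theta_i-\alpha Y_i\Pi_i\xi_i/\delta$.
2. Output a uniformly chosen element of $\theta_1,\dots,\theta_T$.

**Assumptions and Analysis.** We obtain a comparison without logarithmic factors when smoothness holds from every starting state. The following condition replaces Assumption A.

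**Assumption B.** *The objective $J$ is $L$-smooth. For some $B\ge1$ and all $t,s$, the map $\theta\mapsto V^t_\theta(s)$ is twice continuously differentiable and $BL$-smooth.*

We say that a policy class has *rank at most $q$* if, for all $\theta$ and $s$, the map $\pi(\cdot,s)$ is constant on some affine subspace through $\theta$ of codimension at most $q$. Linear policies have rank at most $p$.

**Theorem 4.** *Suppose Assumption B holds and $0<\epsilon\le L$.*

*(a) For any policy class of rank at most $q\ge1$, Algorithm 2 with parameters (2) and $r=L\min\{d,BqH\}$ satisfies (1). It uses $\mathcal O(L^3\min\{d,BqH\}^2/\epsilon^3)$ episodes.*

*(b) For linear policies, if $\epsilon\le c_1L$ and $\min\{d,pH\}\ge C_1\log^2(BL/\epsilon)$, then*
$$N_{\rm bb}=\Theta\!\left(\frac{L^3\min\{d,BpH\}^2}{\epsilon^3}\right),\qquad N_{\rm all}=\Theta\!\left(\frac{L^3\min\{d,BpH\}\min\{d,pH\}}{\epsilon^3}\right).$$
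*These rates are attained by Algorithms 2 and 3 respectively.*

The price of treating the policy as a black box is therefore
$$\frac{N_{\rm bb}}{N_{\rm all}}=\Theta\!\left(\min\Big\{B,\;1+\frac d{pH}\Big\}\right).$$
A large gap requires both $d\gg pH$ and an objective much smoother than the value functions that it averages. Even then, the gain comes from how the episode is used. Algorithm 3 explores only in parameter space, and no scheme for perturbing actions has a better minimax rate.

## 5 Model Problems

**Networks.** Let $\pi(\theta,s)=\sum_jv_j\phi(\theta_j^\top s)$ with fixed output weights, $\sum_j\|v_j\|\le1$, $\|s\|\le1$ and $|\phi'|,|\phi''|\le1$. Then $K\le1$ and $\Lambda\le\frac12$. Neither the width nor the input dimension enters Theorem 2.

In a feedforward network of any depth, holding all preactivations fixed at a given input imposes one linear constraint per neuron. Its rank is at most the number of non-input neurons. Whenever Assumption B holds, Theorem 4(a) therefore counts neurons rather than weights.

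**Finite action sets.** For a softmax policy, regard the logits as the action. Then $Q^t_\theta(s,\cdot)$ is a softmax average of numbers in $[0,1]$, so $U$ and $W$ are absolute constants in every MDP. Log-linear policies have $\Lambda=0$.

**Regression.** Vemula et al. (2019) observed that random search degrades as the input dimension grows. Theorem 4 suggests an explanation, although the unbounded square loss lies outside its hypotheses. For that loss, the ratio of the two smoothness constants is $\sup\|s\|^2/\lambda_{\max}(\mathbb Ess^\top)$. It is at least $d$ for isotropic features, and it stays bounded for unit-norm features with a dominant direction.

## 6 Conclusion

Under standard regularity assumptions, the parameter dimension limits black-box policy search only until it reaches a threshold set by the action dimension, the horizon and the drift of the policy. Isotropic random search attains this limit up to logarithmic factors. For linear policies with uniformly smooth value functions, the advantage of every other method is also determined, and it is a constant when $B$ is.

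We have not removed the logarithms between Theorems 2 and 3, or determined $N_{\rm all}$ under Assumption A alone. Our upper bounds use unconstrained parameters, and our multi-step guarantees concern stationary points rather than global optima.

## Appendix A. Proof of Theorem 1

Put $x_i=Gs_i$ and $\ell_i(z)=(z^\top x_i-a_i)^2$. Let $g_i=f_i(\theta_i)\xi_i/\delta$. Conditionally on $G$ and the past,
$$\mathbb Ef_i(\theta_i)=\ell_i(z_i)+\delta^2\|x_i\|^2,\qquad\mathbb Eg_i=\nabla\ell_i(z_i),\qquad\mathbb E\|g_i\|^2\le\frac{Ck(1+\|x_i\|)^4}{\delta^2}.$$
The last bound uses Cauchy–Schwarz, $\|z_i\|\le2$ and $\delta\le1$. Also $\mathbb E\|x_i\|^2\le1$ and $\mathbb E\|x_i\|^4\le3$.

Let $z^\star=G\theta^\star$ if this vector has norm at most $2$, and let $z^\star=0$ otherwise. Expanding $\|z_{i+1}-z^\star\|^2$, summing over $i$ and using convexity gives
$$\mathbb E\sum_i\big(\ell_i(z_i)-\ell_i(z^\star)\big)\le\frac2\alpha+\frac{C\alpha kT}{\delta^2}.$$
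The variable $\langle G\theta^\star,Gs_i\rangle$ has mean $\langle\theta^\star,s_i\rangle$ and variance at most $2/k$. Chebyshev's inequality gives $\Pr(\|G\theta^\star\|>2)\le1/k$. Since $\ell_i(0)\le1$, we obtain $\mathbb E\ell_i(z^\star)\le f_i(\theta^\star)+3/k$. Hence
$$\mathrm{Regret}\le C\sqrt{kT}/\delta+\delta^2T+3T/k\le CT^{3/4}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

We start with two standard facts. For a random vector $X$, write $\mathrm{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$.

**Lemma 5.** *(a) If $f$ is $M$-smooth on a Euclidean space and $|f|\le\eta$, then $\|\nabla f\|^2\le2M\eta$.*

*(b) Let $f$ be bounded and possibly vector valued. The Hermite components of degree at least $k$ of $\xi\mapsto P_{\tau'}f(\theta+\sqrt\tau\xi)$ have total $L^2$ norm at most $(\tau/\tau')^{k/2}\sup\|f\|$.*

*Proof.* (a) A central difference of length $h$ along the gradient gives $\|\nabla f\|\le\eta/h+Mh/2$. Minimize over $h$.

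(b) The function is the image of $\xi\mapsto f(\theta+\sqrt{\tau+\tau'}\,\xi)$ under the Ornstein–Uhlenbeck operator with correlation $\sqrt{\tau/(\tau+\tau')}$. This operator multiplies the component of degree $j$ by the $j$th power of the correlation. $\blacksquare$

The next lemma is where the structure of the control problem enters.

**Lemma 6.** *Suppose Assumption A holds. Let $m\ge0$ be an integer, and let $r>0$ satisfy $r\ge16(m+2)^2pUK^2H^2+2HW\Lambda$. Then*
$$\sup_\theta|P_\tau J(\theta)-J(\theta)|\le r\tau\qquad\text{for every }\tau\ge2^{-m}/r.$$

*Proof.* The operator $P_\tau$ always acts on $\theta$. We prove by backward induction on $t$ that
$$|P_\tau V^t_\theta(s)-V^t_\theta(s)|\le\frac{H-t}{H}\,r\tau\qquad\text{for all }s,\ \theta,\ \tau\ge2^{-m}/r.\tag{3}$$
This is trivial for $t=H$, and the case $t=0$ implies the lemma.

Assume (3) at time $t+1$. Fix $s$ and write $u(a,\theta)=Q^t_\theta(s,a)$. For fixed $a$, neither the cost nor the law of the next state depends on $\theta$. Hence, for all $a$, $\theta$ and $\tau\ge2^{-m}/r$,
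$$|P_\tau u(a,\theta)-u(a,\theta)|\le\frac{H-t-1}{H}\,r\tau\le r\tau.\tag{4}$$

*Step 1: the action gradient fluctuates little.* Fix $a$ and put $g(\theta)=\nabla_au(a,\theta)$. Lemma 5(a), applied to $u-\frac12$ as a function of the action, gives $\|g\|\le\sqrt U$. In particular, $\nabla_a$ commutes with $P_\tau$. The function $P_\tau u-u$ is $2U$-smooth in the action, and (4) holds for every action. A second application of Lemma 5(a) gives
$$\sup_\theta\|P_\tau g-g\|\le2\sqrt{Ur\tau}\qquad\text{for all }\tau\ge2^{-m}/r.\tag{5}$$

Now fix $\theta$ and such a $\tau$. Let $\theta'=\theta+\sqrt\tau\xi$ and $\tau_j=2^j\tau$. Since $P_{\tau_j}P_{\tau_j}=P_{\tau_{j+1}}$,
$$g=(g-P_\tau g)+\sum_{j=0}^{m-1}P_{\tau_j}(g-P_{\tau_j}g)+P_{\tau_m}g.$$
Evaluate each term at $\theta'$.

- The first has standard deviation at most $2\sqrt{Ur\tau}$, by (5).
- Each summand has standard deviation at most $\sqrt{\tau/\tau_j}\cdot2\sqrt{Ur\tau_j}=2\sqrt{Ur\tau}$, by (5) and Lemma 5(b) with $k=1$.
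- The last has standard deviation at most $2^{-m/2}\sqrt U\le\sqrt{Ur\tau}$, by Lemma 5(b).

Therefore, for every fixed $a$,
$$\mathrm{sd}\big(\nabla_au(a,\theta')\big)\le2(m+2)\sqrt{Ur\tau}.\tag{6}$$

*Step 2: the Bellman equation.* Let $A=\pi(\theta',s)$ and $\bar a=\mathbb EA$. The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E\|A-\bar a\|^2\le pK^2\tau$. Decompose
$$P_\tau V^t_\theta(s)-V^t_\theta(s)=\mathbb E[u(A,\theta')-u(\bar a,\theta')]+[P_\tau u(\bar a,\theta)-u(\bar a,\theta)]+[u(\bar a,\theta)-u(\pi(\theta,s),\theta)].$$
The second term is bounded by (4). The third has absolute value at most $W\Lambda\tau$.

For the first term, expand around $\bar a$. Since $A-\bar a$ has mean zero, Cauchy–Schwarz and (6) bound its absolute value by
$$\big|\mathbb E\langle\nabla_au(\bar a,\theta'),A-\bar a\rangle\big|+\frac U2\mathbb E\|A-\bar a\|^2\le2(m+2)\tau\sqrt{r\,pUK^2}+\frac{pUK^2\tau}2.$$
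By the hypothesis on $r$, each of $2(m+2)\sqrt{r\,pUK^2}$ and $pUK^2/2+W\Lambda$ is at most $r/(2H)$. This proves (3) at time $t$. $\blacksquare$

The following lemma turns this bound into convergence. It never uses the length of $\xi$.

**Lemma 7.** *Let $J:\mathbb R^d\to[0,1]$ be $L$-smooth, let $0<\epsilon\le L\le r$, and choose $\delta,\beta,T$ by (2). If $\sup|P_\tau J-J|\le r\tau$ for all $\tau\ge\beta^2$, then Algorithm 2 satisfies (1).*

*Proof.* Note that $\beta/\delta=c_0\epsilon/r\le1$. Put $F=P_{\delta^2}J$ and $\tilde F=P_{\beta^2}F$. Both are $L$-smooth and lie within $2r\delta^2$ of $J$. By Lemma 5(a), each of their gradients is within $\sqrt{8Lr\delta^2}=\sqrt{8c_0\epsilon}$ of $\nabla J$. Consequently
$$\langle\nabla F,\nabla\tilde F\rangle\ge\tfrac12\|\nabla J\|^2-24c_0\epsilon.$$
Also $\tilde F-F=P_{\delta^2}(P_{\beta^2}J-J)\le r\beta^2=c_0\epsilon\beta\delta$.

Condition on $\theta_i=\theta$. Let $f(\xi)=J(\theta+\delta\xi)$ and $\varphi(\xi)=F(\theta+\beta\xi)$, with Hermite components $f_k$ and $\varphi_k$. Given $\xi$, the step is $-\beta\xi$ with probability $f(\xi)$. Thus
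$$\mathbb EF(\theta_{i+1})=\mathbb E\varphi(\xi)-\mathbb E\big[f(\xi)(\varphi(\xi)-\varphi(-\xi))\big]=\tilde F(\theta)-2\sum_{k\text{ odd}}\mathbb E[f_k\varphi_k].$$
Gaussian integration by parts gives $\mathbb E[f_1\varphi_1]=\beta\delta\langle\nabla F(\theta),\nabla\tilde F(\theta)\rangle$.

For the higher degrees, apply Lemma 5(b) to $J-\frac12$ and use $\mathrm{sd}(f)\le\frac12$. By Cauchy–Schwarz, the terms with $k\ge3$ contribute at most $\frac12(\beta/\delta)^3=\frac12\beta\delta\cdot L^2\delta^2\le c_0\epsilon\beta\delta$. With $\eta=\beta\delta$, we conclude that
$$\mathbb E[F(\theta_{i+1})\mid\theta_i]\le F(\theta_i)-\eta\big(\|\nabla J(\theta_i)\|^2-50c_0\epsilon\big).\tag{7}$$

Since $\eta\epsilon\le1$, we have $2\le T\eta\epsilon\le3$. Summing (7) and using $0\le F\le1$ gives $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon/2+50c_0\epsilon\le\epsilon$. It also gives $\mathbb EF(\theta_i)\le F(\theta_1)+150c_0$ for all $i\le T$. Finally $|F-J|\le r\delta^2\le c_0$, and $152c_0<1/10$. $\blacksquare$

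**Proof of Theorem 2.** Smoothness alone gives $|P_\tau J-J|\le Ld\tau/2$, so Lemma 7 applies when $r=Ld$. Otherwise Lemma 6 applies, and it remains to check that $2^{-m}/r\le\beta^2$. Since $r\le16(m+2)^2R$,
$$\frac1{r\beta^2}=\frac{Lr^2}{c_0^3\epsilon^3}\le\frac{256(m+2)^4}{c_0^3}\Big(\frac R\epsilon\Big)^3\le2^m$$
when $C_0$ is large enough. $\blacksquare$

## Appendix C. Proof of Theorem 3

We need hard functions of small dimension, so that one episode can evaluate one of them. As in Carmon et al. (2020), the learner must uncover hidden directions in order. Here the directions are arranged as a binary counter, which allows coordinates to be reused.

**Lemma 8.** *Let $\epsilon\le c_1$, let $B\ge1$ be an integer, and let $n\ge C_1\log^2(B/\epsilon)$. There is a finite family of infinitely differentiable functions $h_u:\mathbb R^n\to[\frac14,\frac34]$, depending only on $n$ and $\epsilon$, with*
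$$\|\nabla h_u\|\le\tfrac12,\qquad\|\nabla^2h_u\|\le1,\qquad h_u(0)\le0.3,$$
*and with the following property. Call $z$ good if $\|\nabla h_u(z)\|^2\le10\epsilon$ and $h_u(z)\le0.7$. Draw $u$ uniformly. Suppose an algorithm adaptively chooses $N\le c_1n^2B^2/\epsilon^3$ pairs $(z_i,\omega_i)\in\mathbb R^n\times[\frac14,\frac34]$, and for each receives a fresh Bernoulli variable with mean $(1-1/B)\omega_i+h_u(z_i)/B$. Then its output is good with probability at most $1/4$.*

*Proof.* *Step 1: construction.* Take a complete binary tree of height $\ell$, to be chosen in Step 4. Number its internal nodes $1,\dots,M=2^\ell-1$ from left to right (in-order). Number its leaves $0,\dots,M$, so that leaf $j$ lies between nodes $j$ and $j+1$. Parents of leaves have level $1$, and the root has level $\ell$.

Write $z=(y_1,\dots,y_\ell)$. The block $y_1$ has dimension $n_1=\lfloor n/2\rfloor$, and each other block has dimension $n_k=\lfloor n/(2\ell)\rfloor$. Leftover coordinates are ignored. Each node $v$ at level $k$ receives an independent uniform vector $u_v\in\{\pm n_k^{-1/2}\}^{n_k}$. With $\langle y\rangle=\sqrt{1+\|y\|^2}$, define
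$$\gamma_v(z)=\frac{u_v^\top y_k}{\langle y_k\rangle},\qquad x_v(z)=u_v^\top y_k-\tfrac12\langle y_k\rangle.$$
We say that $z$ *hits* $v$ if $x_v(z)>0$, or equivalently $\gamma_v(z)>\frac12$. By Hoeffding's inequality, a point independent of $u_v$ hits $v$ with probability at most $e^{-n_k/8}$.

Fix an infinitely differentiable nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$R_k=2^{k/2},\qquad A=128,\qquad D_0=2A,\qquad D_k=2D_{k-1}+12R_k.$$
Then $2^k\le D_k\le C2^k$. For $v$ at level $k$, define a gate and a ramp by
$$\lambda_v=\chi(x_v/R_k-1),\qquad\psi_v=4\int_{-\infty}^{x_v}\chi(x)\big(1-\chi(x-2R_k)\big)\,dx.$$
Both vanish unless $z$ hits $v$, and $0\le\psi_v\le12R_k$.

Assign to leaf $j<M$ the function $A(1+\gamma_{j+1})$, and to leaf $M$ the function $0$. If the left and right children of $v$ carry $\rho^-$ and $\rho^+$, assign to $v$ the function
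$$\rho_v=(1-\lambda_v)\rho^-+\lambda_v(\rho^++D_{k-1})+\psi_v.\tag{8}$$
By induction, $0\le\rho_v\le D_k$. Finally set
$$g(z)=\sum_{k=1}^\ell\langle y_k\rangle-\rho_{\rm root}(z).$$

*Step 2: smoothness.* The first two derivatives of $\gamma_v$, $x_v$ and $\psi_v$ are bounded by absolute constants. Where $\lambda_v$ is not locally constant, we have $\langle y_k\rangle\ge2R_k$, so $\|\nabla^2x_v\|\le C/R_k$. Hence $\|\nabla\lambda_v\|\le C/R_k$ and $\|\nabla^2\lambda_v\|\le C/R_k^2$.

Let $\partial$ denote differentiation along a unit vector $(\zeta_1,\dots,\zeta_\ell)$. By (8), $\partial\rho_v$ is a convex combination of $\partial\rho^-$ and $\partial\rho^+$, plus a term of size at most $CR_k\|\zeta_k\|$. Therefore
$$|\partial\rho_v|\le C\Big(1+\sum_{j\le k}R_j\|\zeta_j\|\Big).$$
Likewise, $\partial^2\rho_v$ is a convex combination of $\partial^2\rho^-$ and $\partial^2\rho^+$, plus
$$2\,\partial\lambda_v\,\partial(\rho^+-\rho^-)+(\rho^++D_{k-1}-\rho^-)\,\partial^2\lambda_v+\partial^2\psi_v.$$
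Summing over levels gives
$$|\partial^2\rho_{\rm root}|\le C\Big(1+\sum_k\frac{\|\zeta_k\|}{R_k}+\sum_{j\le k}2^{(j-k)/2}\|\zeta_j\|\|\zeta_k\|\Big)\le C.$$
Thus $\|\nabla^2g\|\le C$ and $\|\nabla g\|^2\le CD_\ell$.

*Step 3: if $\|\nabla g(z)\|<1/64$, then $z$ hits node $M$.* Walk down from the root. At a node $v$ of level $k$, go left if $x_v\le1$, go right if $x_v\ge2R_k$, and otherwise stop. At each node passed, the gate equals $0$ or $1$ accordingly, and its gradient vanishes. If the walk reaches leaf $M$, then $z$ hits node $M$. We show that the gradient is large in the other two cases.

If the walk stops, let $v$ be the node where it stops. If it reaches a leaf $j<M$, let $v=j+1$, the last node at which it went left. Let $k$ be the level of $v$. Below $v$, the block $y_k$ appears only in leaf $v-1$. Since $\rho^++D_{k-1}-\rho^-\ge0$, in both cases
$$\nabla_{y_k}g=w-\nu\nabla x_v-a\nabla\gamma_v,\qquad w=y_k/\langle y_k\rangle,$$
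for some $\nu\ge0$ and $a\in[0,A]$. Put $\sigma=1/\langle y_k\rangle$ and $\gamma=\gamma_v$. The components of this vector along $u_v$ and orthogonal to $u_v$ are
$$\gamma-\nu(1-\gamma/2)-a\sigma(1-\gamma^2)\qquad\text{and}\qquad(1+\nu/2+a\sigma\gamma)\,w_\perp,$$
where $\|w_\perp\|^2=1-\sigma^2-\gamma^2$.

If the walk stops at $v$, the ramp gives $\nu\ge4$, and the first component is at most $-1$. If it reaches a leaf $j<M$, then $a=A$ and $\gamma\le\frac12+\sigma$. There are three possibilities.

- If $\sigma\ge\frac14$, the first component is at most $1-A\sigma^3\le-1$.
- If $\gamma\le-\frac1{64}$, the first component is at most $-\frac1{64}$.
- Otherwise $\sigma<\frac14$ and $-\frac1{64}<\gamma<\frac34$. The second component then has norm at least $\frac12\sqrt{3/8}$.

*Step 4: scaling.* Let $\Phi(x)=\frac34-\frac12e^{-x/10}$ and
$$h_u(z)=\Phi\!\left(\frac{g(\sqrt{D_\ell}\,z/C_2)-\ell+D_\ell}{D_\ell}\right).$$
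The argument of $\Phi$ is nonnegative, and it is at most $1$ at $z=0$. This gives the range of $h_u$ and $h_u(0)\le0.3$. Step 2 gives the derivative bounds when $C_2$ is large.

Where $h_u\le0.7$ we have $\Phi'\ge1/200$. At a good point, therefore, $\|\nabla g\|^2\le10\epsilon(200C_2)^2D_\ell$. Choose the largest $\ell$ for which this quantity is below $64^{-2}$. Then $2^\ell=\Theta(1/\epsilon)$, and every good point hits node $M$ after rescaling. From now on we identify queries with their rescaled versions.

*Step 5: nodes are hit in order.* Fix the internal randomness of the algorithm and count its output as a final query. Let $g^{(j)}$ be obtained from $g$ by setting $\lambda_v=\psi_v=0$ for all $v\ge j$. It agrees with $g$ at points that hit no such $v$, and it still satisfies $g^{(j)}\ge\ell-D_\ell$.

In $g^{(j)}$, all leaves numbered $j$ or higher have weight zero. Hence $g^{(j)}$ depends only on $u_1,\dots,u_j$. It depends on $u_j$ only through a term $-a\gamma_j$, where $a\in[0,A]$ is determined by $z$ and $u_1,\dots,u_{j-1}$.

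Consider an ideal interaction with a pointer $j$, initially $1$. If a query hits node $j$, the pointer increases by one. The query is then answered using $g^{(j)}$, with the updated pointer, in place of $g$. Call a query *lucky* if it hits a node beyond the pointer's position before the update. The ideal and true interactions can be coupled to agree up to and including the first lucky query.

In the ideal interaction, the vectors beyond the pointer are independent of the history. The probability of a lucky query is thus at most $(N+1)M\exp(-\min_kn_k/8)$. Since $\ell=\mathcal O(\log(1/\epsilon))$ and $n\ge C_1\log^2(B/\epsilon)$, this is at most $1/8$ when $C_1$ is large.

*Step 6: each node of level $1$ takes a long time.* Let $j$ have level $1$. In the ideal interaction, condition on $u_1,\dots,u_{j-1}$ and on the history at the moment the pointer becomes $j$. Then $u_j$ is still uniform. Put $N_0=\lfloor c_2n^2B^2/\epsilon^2\rfloor$. Call stage $j$ *short* if the pointer leaves $j$ after at most $N_0$ answers.

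To bound the probability of a short stage, continue answering with $g^{(j)}$ for $N_0$ queries regardless of hits, padding with arbitrary queries if necessary. Let $X$ be the sequence of answers. Let $P_u$ be its law when $u_j=u$, and let $u^{(e)}$ be $u$ with coordinate $e$ flipped.

This flip changes the mean of an answer by at most $C\epsilon|w_e|/(B\sqrt n)$, where $w=y_1/\langle y_1\rangle$ has norm below $1$. All means lie in $[\frac14,\frac34]$. The chain rule for relative entropy therefore gives, for every $u$,
$$\sum_e\mathrm{KL}(P_u\,\|\,P_{u^{(e)}})\le\frac{CN_0\epsilon^2}{B^2n}.$$

We convert this into a bound on mutual information, following an idea used for continuous priors by Aras et al. (2019). The logarithmic Sobolev inequality for the uniform measure on the cube (Gross, 1975) states that
$$\mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2\le\tfrac12\sum_e\mathbb E\big(f(u)-f(u^{(e)})\big)^2.$$
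Apply it to $f(u)=\sqrt{P_u(x)}$ and sum over $x$. Since $\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2\le\mathrm{KL}(P\|P')$, we obtain
$$I(u_j;X)\le\frac{CN_0\epsilon^2}{B^2n}\le Cc_2n.$$

The answers $X$ determine at most $N_0+1$ queries, and a short stage requires one of them to hit $j$. If $X$ were independent of $u_j$, this would have probability at most $(N_0+1)e^{-n_1/8}\le e^{-n_1/16}$. By data processing for relative entropy, its actual probability is at most
$$\frac{I(u_j;X)+\log2}{n_1/16}\le\frac1{16},$$
when $c_2$ is small and $C_1$ is large.

There are $2^{\ell-1}$ nodes of level $1$. By Markov's inequality, the probability that at least half of them have short stages is at most $1/8$. For $c_1$ small we have $N\le2^{\ell-2}N_0$, so otherwise the pointer cannot pass $M$. A good output requires either that the pointer pass $M$ or that some query be lucky. Its probability is at most $1/4$. $\blacksquare$

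Next we average independent copies.

**Lemma 9.** *Take $n,B,\epsilon$ as in Lemma 8, with $nB\le d$. Let $\theta^{(1)},\dots,\theta^{(B)}\in\mathbb R^n$ be disjoint blocks of $\theta$, and let*
$$J(\theta)=\frac1B\sum_{b=1}^Bh_{u^b}\big(\sqrt B\,\theta^{(b)}\big).\tag{9}$$
*Then $J$ is $1$-smooth. Suppose a learner satisfies (1) for all $u^1,\dots,u^B$ using $N$ rounds.*

*(a) If each round returns a Bernoulli variable with mean $J(\theta)$ at a chosen $\theta$, then $N>c_1n^2B^2/\epsilon^3$.*

*(b) If each round reveals an independent uniform $b$, and then returns a Bernoulli variable with mean $h_{u^b}(z)$ at a chosen $z$, then $N>c_1n^2B/(4\epsilon^3)$.*

*Proof.* The Hessian of $J$ is block diagonal, with blocks $\nabla^2h_{u^b}$. Also $\|\nabla J\|^2=\frac1B\sum_b\|\nabla h_{u^b}\|^2$.

Draw the $u^b$ independently, draw a uniform index $b$, and put $\hat z=\sqrt B\hat\theta^{(b)}$. By (1), $\mathbb E\|\nabla h_{u^b}(\hat z)\|^2\le\epsilon$ and $\mathbb Eh_{u^b}(\hat z)\le0.4$. Since $h_{u^b}\ge\frac14$, Markov's inequality shows that $\hat z$ is good with probability at least $1-\frac1{10}-\frac13>\frac12$.

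Now fix $b$, condition on all other blocks, and suppose $N$ violates the claimed bound. In case (a), Lemma 8 bounds the probability that $\hat z$ is good by $\frac14$. In case (b), block $b$ is drawn more than $4N/B$ times with probability at most $\frac14$. Lemma 8 with $B=1$, applied to the learner truncated at that many draws, then bounds the probability by $\frac12$. Both cases give a contradiction. $\blacksquare$

**Proof of Theorem 3.** We give one construction for each term.

*The horizon term.* Put
$$k=\lceil n_0/p\rceil\le H,\qquad n=\min\{d,pk\},\qquad H'=\lfloor H/k\rfloor,\qquad B=\min\{\lfloor d/n\rfloor,H'^2\}.$$
Then $n\ge n_0\ge C_1\log^2(B/\epsilon)$ and $nB\ge\frac14\min\{d,pH^2/k\}$.

The initial state contains a uniform index $b\le B$. Later states contain $b$ and all past actions. Split $\theta^{(b)}$ into $k$ pieces of length $p$, padding with zeros. The policy plays each piece for $H'$ consecutive steps and plays zero on any remaining steps. It is linear and $1$-Lipschitz.

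Average the actions within each of the $k$ groups, concatenate the averages, keep the first $n$ coordinates and multiply by $\sqrt B$. Call the result $z$. The only cost is a final Bernoulli variable with mean $h_{u^b}(z)$. The objective is then (9).

A single action enters $z$ through a linear map of norm at most $\sqrt B/H'\le1$, and it does not affect the policy's later actions. Every $Q^t_\theta(s,\cdot)$ is therefore $1$-Lipschitz and $1$-smooth. A black-box learner observes a Bernoulli variable with mean $J(\theta)$. Lemma 9(a) gives $N_{\rm bb}=\Omega(\min\{d,pH^2/k\}^2/\epsilon^3)$.

*The drift term.* It remains to treat $H\Lambda>pH^2/k$. Then $n=\min\{d,\lfloor H\Lambda\rfloor\}\ge n_0$. Let the state contain the index $u$ and the running sum $x$ of the first action coordinates. The MDP fixes $u$ through its initial state, which the learner does not see. Use the single policy class
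$$\pi(\theta,s)=\frac{2}{H}\,h_u(\theta_{1:n})\,e_1,$$
where $u$ is read from $s$ and $e_1$ is the first coordinate vector. It is $1$-Lipschitz. Since $|P_\tau h_u-h_u|\le n\tau/2$, its drift is at most $n/H\le\Lambda$.

The only cost is a final Bernoulli variable with mean $\kappa(x)$, where $x$ includes the last action. Here $\kappa(x)=x/2$ on $[\frac12,\frac32]$. Outside this interval, the slope of $\kappa$ falls to zero at unit rate and then stays zero. Thus $\kappa$ is $1$-Lipschitz and $1$-smooth, with values in $[\frac18,\frac78]$. Assumption A holds and $J(\theta)=h_u(\theta_{1:n})$. Lemma 9(a) with $B=1$ gives $N_{\rm bb}=\Omega(\min\{d,H\Lambda\}^2/\epsilon^3)$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Under Assumption B, a rank argument replaces Lemma 6.

**Lemma 10.** *If Assumption B holds and the policy class has rank at most $q$, then $|\Delta J|\le2BLqH$. Consequently $|P_\tau J-J|\le BLqH\tau$ for all $\tau>0$.*

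*Proof.* Fix $t,s,\theta$ and let $a=\pi(\theta,s)$. Let $E$ be a subspace of codimension at most $q$ with $\pi(\theta+v,s)=a$ for $v\in E$. For such $v$,
$$V^t_{\theta+v}(s)=c(s,a)+\mathbb E_{s'\sim\mathbb P_{sa}}V^{t+1}_{\theta+v}(s').$$
The value functions have uniformly bounded Hessians, and Lemma 5(a) bounds their gradients. We may therefore differentiate twice under the expectation. The matrix
$$\nabla^2V^t_\theta(s)-\mathbb E_{s'\sim\mathbb P_{sa}}\nabla^2V^{t+1}_\theta(s')$$
thus vanishes as a quadratic form on $E$. Its operator norm is at most $2BL$. Computing its trace in a basis adapted to $E$ shows that the trace has absolute value at most $2BLq$.

Summing these bounds along a trajectory of $\pi(\theta,\cdot)$ gives the first claim. The second follows from $\partial_\tau P_\tau J=\frac12P_\tau\Delta J$. $\blacksquare$

**Lemma 11.** *Let the policy be linear, let $J$ be $L$-smooth, and let $0<\epsilon\le L\le r$. Take $\delta$ from (2) and suppose $|P_{\delta^2}J-J|\le r\delta^2$. Put $D=\min\{d,pH\}$ and $\alpha=c_0\epsilon\delta^2/(LD)$. Then Algorithm 3 satisfies (1) with $T=\lceil4/(\epsilon\alpha)\rceil=\mathcal O(L^2Dr/\epsilon^3)$.*

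*Proof.* Consider one episode and condition on the random seed of the environment. Apply Gram–Schmidt to the rows of $\Psi(s_0),\Psi(s_1),\dots$ as they appear, obtaining unit vectors $v_1,v_2,\dots$. When the episode ends, complete them to an orthonormal basis by a fixed rule.

Each $v_j$ is determined by the earlier coordinates $v_1^\top\xi,\dots,v_{j-1}^\top\xi$. Hence $v_j^\top\xi$ is standard Gaussian and independent of those coordinates. The episode uses at most $D$ of the vectors, and their coordinates determine $Y$ and $\Pi$. It follows that
$$\mathbb E\|\Pi\xi\|^2\le D\qquad\text{and}\qquad\mathbb E[Y(I-\Pi)\xi]=0.$$

Thus $Y\Pi\xi/\delta$ is unbiased for the gradient of $F=P_{\delta^2}J$, and its second moment is at most $D/\delta^2$. Lemma 5(a) gives $\|\nabla F\|^2\ge\frac12\|\nabla J\|^2-4c_0\epsilon$. By smoothness,
$$\mathbb E[F(\theta_{i+1})\mid\theta_i]\le F(\theta_i)-\alpha\|\nabla F(\theta_i)\|^2+\frac{L\alpha^2D}{2\delta^2}\le F(\theta_i)-\frac\alpha2\big(\|\nabla J(\theta_i)\|^2-9c_0\epsilon\big).$$
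This implies (7) with $\eta=\alpha/2$, and the last paragraph of the proof of Lemma 7 applies. $\blacksquare$

**Proof of Theorem 4.** Lemma 10 and the bound $|P_\tau J-J|\le Ld\tau/2$ give $|P_\tau J-J|\le r\tau$ with $r=L\min\{d,BqH\}$. Lemma 7 proves (a). Taking $q=p$ in Lemmas 7 and 11 proves both upper bounds in (b).

For the lower bounds, rescaling $\theta$ reduces to $L=1$ with accuracy $\epsilon/L$. Put
$$n=\min\{d,pH\},\qquad B'=\min\{\lfloor B\rfloor,\lfloor d/n\rfloor\},$$
so that $nB'\ge\frac12\min\{d,BpH\}$.

The initial state contains a uniform index $b\le B'$, and later states record all past actions. The policy plays successive pieces of $\theta^{(b)}$ of length $p$, one per step, padding with zeros. Let $z$ be $\sqrt{B'}$ times the first $n$ coordinates of the action sequence. The only cost is a final Bernoulli variable with mean $h_{u^b}(z)$.

The objective is (9) with $B'$ blocks, so it is $1$-smooth. Each value function is obtained from $h_{u^b}(\sqrt{B'}\,\cdot)$ by fixing some coordinates, so it is $B'$-smooth. Assumption B therefore holds.

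A black-box learner is in the setting of Lemma 9(a). For an unrestricted learner, the transitions are known and deterministic once $b$ is revealed. An episode is then exactly one query in the setting of Lemma 9(b). The resulting lower bounds, $\Omega((nB')^2/\epsilon^3)$ and $\Omega(n\cdot nB'/\epsilon^3)$, are the claimed ones. $\blacksquare$
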